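# Petrov–Galerkin Realizations of Nearly Minimal Order for Three-Term Linear Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a linear structured parametric system can be reduced by Petrov–Galerkin projection without changing its transfer function. Under a rank condition, Benner, Goyal, and Pontes Duff obtained an exact projection whose order is the rank of a Loewner-type matrix. We remove the rank condition. We also show that this rank can be arbitrarily large while a projection of order one is exact, by examples that disprove their minimality conjecture. Our main result concerns systems with constant input and output matrices and a three-term state operator, such as second-order and single-delay systems. Every such system has an exact projection whose order is within a constant factor of the minimum over all realizations with the same structure. The factor depends only on the structure and on the numbers $m$ of inputs and $p$ of outputs. For one delay it is at most $44(m+p)$, and linear growth in $m+p$ is necessary. The result fails for four terms: there are two-delay systems of minimal order at most 16 whose exact projections require arbitrarily large order.

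## 1. Introduction

The subject of this paper is the exact reduction of linear structured parametric systems. Such a system has a transfer function

$$
H(z)=\mathcal C(z)\mathcal K(z)^{-1}\mathcal B(z),\qquad
\mathcal K=\sum_{i=1}^{l}\kappa_iA_i,\quad \mathcal B=\sum_i\beta_iB_i,\quad \mathcal C=\sum_i\gamma_iC_i. \tag{1.1}
$$

Here $z=(s,\mathbf p)$ collects the frequency and the parameters. The matrices $A_i\in\mathbb F^{n\times n}$, $B_i\in\mathbb F^{n\times m}$, $C_i\in\mathbb F^{p\times n}$ are constant, with $\mathbb F=\mathbb R$ or $\mathbb C$. The scalar functions $\kappa_i,\beta_i,\gamma_i$ form the *structure*. They are meromorphic on a connected open set, the $\kappa_i$ are linearly independent, and $\mathcal K$ is *regular*, i.e., $\det\mathcal K\not\equiv0$. If $\mathbb F=\mathbb R$, the set contains real points and the functions are real there.

For illustration, the operators

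$$
s^2A_1+sA_2+A_3,\qquad sA_1+A_2+e^{-s}A_3,\qquad s^2A_1+s^{-1/2}A_2+A_3
$$

describe second-order, single-delay, and fractional systems. Each has $l=3$ terms.

Systems (1.1) can be reduced by interpolation [2] or by balanced truncation [4]. Inspired by the Loewner framework [14], the authors of [3] combined interpolation with reachable and observable subspaces. Their main theorem gives, under a rank condition, a projection of a certain order $r$ that preserves $H$. They also conjectured that a reachable and observable system has no exact projection of lower order. Their method was extended to nonlinear systems in [11] and equipped with active sampling in [16], and its ranks serve as the measure of order in [10]. In another direction, it is known that generically a prescribed model of sufficiently small order is a projection; see [8] for first-order systems and [15, Section 5] for structured ones. To our knowledge, no result compares the order of exact projections with the minimal order for all systems of a structure with $l\ge3$.

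In this paper, we provide such a comparison. Let $\mu$ be the least order of any realization of $H$ with the given structure, and let $\pi$ be the least order of an exact projection of the given system. We prove the following.

- Without a rank condition, there is an exact projection of order at most each of the ranks used in [3] (Theorem 3.2). For any $\kappa_1,\dots,\kappa_l$ with $l\ge3$, there are reachable and observable systems with $\pi=1$ and $r$ arbitrarily large (Proposition 3.3).
- **Main result.** If $l=3$ and $\mathcal B,\mathcal C$ are constant, then $\mu\le\pi\le c_*\mu$, where $c_*$ depends only on the $\kappa_i$, $m$, and $p$ (Theorem 3.9). No rank or genericity assumption is made.
- For a two-delay structure with $l=4$, constant $\mathcal B,\mathcal C$, and $m=p=2$, no function of $\mu$ bounds $\pi$ (Theorem 5.2).

Section 2 recalls the result of [3]. Section 3 leads to the main theorem, and Section 4 summarizes its construction. Section 5 gives examples that show its sharpness. We use the following notation.

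- $\deg M$ is the McMillan degree of a rational matrix, poles at infinity included.
- $t^{e}=\operatorname{diag}(t^{e_1},t^{e_2},\dots)$ for an integer vector $e$, and $\mathbf e_j$ is the $j$th unit vector.
- $\delta(A_1,\dots,A_l)$ is the least rank of $\sum_i\alpha_iA_i$ over $0\ne\alpha\in\mathbb F^l$.

## 2. Preliminary Work

A *projection of order $r$* of (1.1) is a system $(\mathcal CV,\,W^T\mathcal KV,\,W^T\mathcal B)$ with $V,W\in\mathbb F^{n\times r}$ and $W^T\mathcal KV$ regular. It is *exact* if its transfer function is $H$. Clearly $\mu\le\pi\le n$, where order zero is allowed for $H=0$. A change of basis in the span of the $\kappa_i$ replaces the $A_i$ by linear combinations and affects neither $\mu$ nor $\pi$.

The reachable subspace is the span of the columns of all values $\mathcal K(z)^{-1}\mathcal B(z)$. The observable subspace is defined likewise from $\mathcal K(z)^{-T}\mathcal C(z)^T$. Let $V_R$ and $W_O$ be matrices over $\mathbb F$ whose columns span these subspaces, and set

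$$
L_i=W_O^TA_iV_R,\qquad r_1=\operatorname{rank}[L_1,\dots,L_l],\qquad r_2=\operatorname{rank}[L_1^T,\dots,L_l^T].
$$

**Theorem 2.1** ([3, Theorem 3.5]). *Suppose that $r_1=r_2=r$. Compress $W_O$ and $V_R$ to $r$ columns with the singular vectors of these two block matrices. If the resulting system is regular, it is an exact projection of order $r$.*

Regularity is implicit in [3]. We also need standard facts on rational matrices over $\mathbb F$; see [12].

**(D1)** The degree is subadditive under sums and products, is invariant under inversion and Möbius substitutions, and does not increase on passing to a submatrix. Multiplication by polynomial matrices does not increase the number of finite poles. A simple pole counts with the rank of its residue.

**(D2)** For proper $M$, the least common denominator of all minors has degree $\deg M$.

**(D3)** A nonsingular rational matrix is a product $S_1t^eS_2$ with $S_1$ unimodular and $S_2$ biproper.

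**(D4)** A rational matrix with $j$ columns and degree $\nu$ has a realization $C(A_1+tA_2)^{-1}B$ of order $\nu+j$. Indeed, if $t_0$ is not a pole and $\tau=t-t_0$, it has the form $D+\tau C_0(I_\nu-\tau A_0)^{-1}B_0$, and we append the input to the state.

## 3. Exact Projections and Minimal Realizations

We begin with the classical case and then pass to general structures.

### 3.1. Background on First-order Systems

**Proposition 3.1** (Kalman's theorem). *If $l\le2$ and $\mathcal B=B$, $\mathcal C=C$ are constant, then $\pi=\mu$.*

*Proof.* After a change of basis, the coefficient of $\kappa_1$ is invertible both in the given system and in a minimal one. Then $\kappa_1H=C(I-tA)^{-1}A_1^{-1}B$ with $t=\kappa_2/\kappa_1$ and $A=-A_1^{-1}A_2$; for $l=1$, take $A=0$. The Hankel matrix of the coefficients $CA^jA_1^{-1}B$ has rank at most $\mu$. The Kalman reduction is a projection whose order is this rank. ∎

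### 3.2. Reduction Without the Rank Condition

Let $L=W_O^T\mathcal KV_R$, and let $\rho$ be its rank over the field of meromorphic functions. The next result follows the use of generalized inverses for singular Loewner pencils in [1].

**Theorem 3.2.** *Let $S,T$ be constant matrices with $\rho$ columns such that $T^TLS$ is regular; for instance, let them select a nonzero minor of order $\rho$. Then $V=V_RS$ and $W=W_OT$ give an exact projection. In particular,*

$$
\pi\le\rho\le\min\{r_1,r_2\}\le\operatorname{rank}V_R .
$$

*Proof.* Write $\mathcal K^{-1}\mathcal B=V_R\xi$ and $\mathcal C\mathcal K^{-1}=\eta^TW_O^T$. Then $W_O^T\mathcal B=L\xi$, $\mathcal CV_R=\eta^TL$, and $H=\eta^TL\xi$. Since $LS$ has rank $\rho$, we have $L=LSX$ for some $X$, and necessarily $X=(T^TLS)^{-1}T^TL$. The projected transfer function is therefore

$$
\eta^TLS(T^TLS)^{-1}T^TL\xi=\eta^TL\xi=H .
$$

The inequalities follow from $L=\sum_i\kappa_iL_i$. ∎

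**Remark 3.1.** The system in Theorem 2.1 is regular only if $r=\rho$, and this can fail. Let $L_0$ be the skew-symmetric matrix of the cross product with $\kappa=(\kappa_1,\kappa_2,\kappa_3)^T$, and take

$$
K_0=\begin{bmatrix}\kappa_1&0&0\\-\kappa_2&\kappa_1&0\\-\kappa_3&0&\kappa_1\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}K_0&0\\L_0&K_0^T\end{bmatrix},\qquad B=\mathbf e_1,\quad C=\mathbf e_4^T .
$$

Since $K_0^{-1}\mathbf e_1=\kappa/\kappa_1^2$, we may take $V_R=[I,0]^T$ and $W_O=[0,I]^T$. Thus $L=L_0$, $r_1=r_2=3$, and $\rho=2$.

### 3.3. Reachability, Observability, and Minimality

Theorems 2.1 and 3.2 do not reduce a reachable and observable system. Conjecture 3.1 of [3] asserts that no exact projection does. This fails as soon as there are three terms.

**Proposition 3.3.** *For any $\kappa_1,\dots,\kappa_l$ with $l\ge3$ and every odd $n$, there is a reachable and observable system of order $n$, with constant $\mathcal B,\mathcal C$ and $m=p=1$, such that $r_1=r_2=\rho=n$ and $\pi=1$.*

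*Proof.* Let $n=2J+1$. Choose points $z_1,z_1',\dots,z_J,z_J'$, real if $\mathbb F=\mathbb R$, such that any three or fewer of the corresponding values of $(\kappa_1,\kappa_2,\kappa_3)$ are linearly independent. This can be done successively, because each new point only has to avoid the zeros and poles of finitely many nonzero meromorphic functions.

Let $\ell_j$ be a nonzero combination of $\kappa_1,\kappa_2,\kappa_3$ that vanishes at $z_j$ and $z_j'$. It vanishes at no other chosen point. Extend it to a basis $\ell_j,f_j,g_j$ of the span of $\kappa_1,\kappa_2,\kappa_3$, and set

$$
\mathcal K=\begin{bmatrix}\kappa_1&[g_1,-f_1,\dots,g_J,-f_J]\\ [f_1,g_1,\dots,f_J,g_J]^T&\operatorname{diag}(\ell_1I_2,\dots,\ell_JI_2)\end{bmatrix},\qquad B=C^T=\mathbf e_1 .
$$

The Schur complement of the lower right block is $\kappa_1$. Hence $H=1/\kappa_1$, and $V=W=\mathbf e_1$ is exact.

Up to signs, order, and the factor $1/\kappa_1$, the entries of both $\mathcal K^{-1}B$ and $C\mathcal K^{-1}$ are $1$, $f_j/\ell_j$, $g_j/\ell_j$. Suppose that $\alpha+\sum_jh_j/\ell_j=0$ with $\alpha$ constant and $h_j\in\operatorname{span}\{f_j,g_j\}$. Multiplying by $\ell_j$ shows that $h_j$ vanishes at $z_j$ and $z_j'$. Thus $h_j$ is a multiple of $\ell_j$, so $h_j=0$, and then $\alpha=0$. The entries are linearly independent, which is reachability and observability. ∎

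### 3.4. Projection onto a Prescribed Model

To get below $\rho$, we prescribe the reduced model and solve for the projection. Fixing one projection matrix and solving linear equations for the other is the approach of [15, Section 5]. We make it quantitative with the theorem on locally linearly dependent operators [5], whose short proof is included.

**Lemma 3.4.** *Let $\mathsf B\in\mathbb F^{n\times\bar m}$ have full column rank, let $\mathsf C\in\mathbb F^{\bar p\times n}$ have full row rank, and let $\delta(A_1,\dots,A_l)\ge lr+\bar m+\bar p$. Then the matrices $W^TA_iV$, $W^T\mathsf B$, $\mathsf CV$ can be given arbitrary values simultaneously by a choice of $V,W\in\mathbb F^{n\times r}$.*

*Proof.* It suffices to find $V$ with the prescribed $\mathsf CV$ such that $[\mathsf B,A_1V,\dots,A_lV]$ has full column rank. The equations for $W$ are then solvable.

We choose the columns of $V$ successively. Let $\mathcal S$ be spanned by $\mathsf B$ and the images of the previous columns under all $A_i$, so $\dim\mathcal S\le\bar m+l(r-1)$. For $\alpha\neq0$, the map $A_\alpha:\ker\mathsf C\to\mathbb F^n/\mathcal S$ induced by $\sum_i\alpha_iA_i$ has rank at least $l$.

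Choose $v\in\ker\mathsf C$ maximizing the dimension of $\mathcal T=\{A_\alpha v:\alpha\in\mathbb F^l\}$. If $\dim\mathcal T<l$, then $A_\alpha v=0$ for some $\alpha\ne0$, and there is a $w$ with $A_\alpha w\notin\mathcal T$. For small $\varepsilon\neq0$, the vector $v+\varepsilon w$ gives a larger dimension, a contradiction. So $A_1v,\dots,A_lv$ are independent modulo $\mathcal S$.

Finally, take $v_0$ with the prescribed $\mathsf Cv_0$. For large $\tau$, the vector $v_0+\tau v$ is a suitable next column. ∎

Prescribing a minimal realization gives the following.

**Corollary 3.5.** *Suppose that the $\bar m$ columns of $[B_1,B_2,\dots]$ are independent, and so are the $\bar p$ columns of $[C_1^T,C_2^T,\dots]$. If $\delta(A_1,\dots,A_l)\ge l\mu+\bar m+\bar p$, then $\pi=\mu$.*

This excludes coefficients of low rank, which arise from a few dampers or a few delayed channels. Every projection inherits such a rank bound, whereas a minimal realization need not satisfy it. We overcome this obstacle next.

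### 3.5. Three-Term Systems

Let $l=3$, let $\mathcal B=B$ and $\mathcal C=C$ be constant, and let $H\ne0$. Constants in $O(\cdot)$ depend only on the $\kappa_i$, $m$, and $p$.

After changing input and output coordinates and deleting zero columns of $B$ and zero rows of $C$, we may assume that $B$ has full column rank and $C$ has full row rank. This preserves $\pi$ and does not increase $\mu$. Fix a realization $(\hat C,\hat{\mathcal K},\hat B)$ of order $\mu$. By Corollary 3.5 and a change of basis, it remains to treat the case

$$
q:=\operatorname{rank}A_3<3\mu+m+p. \tag{3.1}
$$

A generic combination of the coefficients is invertible, so we may also assume that $A_1$ and $\hat A_1$ are invertible. Set

$$
t=\kappa_2/\kappa_1,\qquad y=\kappa_3/\kappa_1,\qquad G=\kappa_1H=C(A_1+tA_2+yA_3)^{-1}B .
$$

Since $t$ is nonconstant, $\mathbb K=\mathbb F(t)$ is a rational function field. Degrees refer to $t$. We call the structure *free* if the $\kappa_i$ satisfy no nonzero homogeneous polynomial relation over $\mathbb F$. This means that $y$ is transcendental over $\mathbb K$. The single-delay structure is free, while the second-order structure is not.

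Write $A_3=-UZ^T$ with $U,Z\in\mathbb F^{n\times q}$. In suitable input and output coordinates,

$$
B=[B',\,U\Omega],\qquad C=\begin{bmatrix}C'\\ \Theta Z^T\end{bmatrix},
$$

where $[U,B']$, $[Z,C'^T]$, $\Omega$, and $\Theta^T$ have full column rank. Let $B'$ have $m'$ columns and $\Omega$ have $m''=m-m'$ columns. Define

$$
M=\begin{bmatrix}a&b\\c&d\end{bmatrix}=\begin{bmatrix}Z^T\\C'\end{bmatrix}(A_1+tA_2)^{-1}[U,B'],\qquad a\in\mathbb K^{q\times q}. \tag{3.2}
$$

Then $\det(A_1+tA_2+yA_3)=\det(A_1+tA_2)\det(I-ya)$. Split the input as $u=(u',u'')$ and the output as $o=(o',o'')$, and let $x$ be $Z^T$ times the state. The relation $o=Gu$ becomes

$$
\begin{bmatrix}x\\o'\end{bmatrix}=M\begin{bmatrix}v\\u'\end{bmatrix},\qquad v=yx+\Omega u'',\qquad o''=\Theta x. \tag{3.3}
$$

A matrix $\tilde M$ over $\mathbb K$, with the same block sizes as $M$, is *admissible* if $I-y\tilde a$ is nonsingular and (3.3) with $\tilde M$ in place of $M$ still gives $o=Gu$. The matrix $M$ is admissible, but its degree may be as large as $n$. We look for an admissible matrix of degree $O(\mu)$.

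For the free case we use a lemma on systems in two variables. A *model* of a matrix $F$ over $\mathbb K(y)$ is a matrix $N=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ over $\mathbb K$ with $F=d+yc(I-ya)^{-1}b$. It is *minimal* if it is reachable and observable over $\mathbb K$. A change of state coordinates is written

$$
N[S]=\operatorname{diag}(S^{-1},I)\,N\,\operatorname{diag}(S,I).
$$

Realization in one variable at a time goes back to [7, 13]. The point of the lemma is the bound in the other variable for matrix-valued functions.

**Lemma 3.6.** *Let $y$ be transcendental over $\mathbb K$. If a $p\times m$ matrix has a model of degree $\nu$, then it has a minimal model of degree at most $(m+p+1)\nu$.*

*Proof.* By a Möbius substitution in $t$, assume that the given model $N$ is proper. Let $\mathcal R$ be its reachable subspace over $\mathbb K$, and let $\mathcal N$ be the unobservable part of $\mathcal R$.

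*Step 1: two bases.* The polynomials form a principal ideal domain. Hence there is a unimodular $S_1$ whose first $\dim\mathcal N$ columns span $\mathcal N$ and whose first $\dim\mathcal R$ columns span $\mathcal R$. The ring of proper rational functions likewise gives a biproper $S_2$ with these properties. Let $X_j$ consist of the columns of $S_j$ that represent a basis of $\mathcal R/\mathcal N$.

The corresponding submatrices $N_j$ of $N[S_j]$ are minimal models. Here $N_1$ has at most $\nu$ finite poles and $N_2$ is proper. By (D3), we may adjust the two bases so that $X_2\equiv X_1t^e$ modulo $\mathcal N$. Then

$$
N_1[t^e]=N_2\ \text{ is proper}. \tag{3.4}
$$

*Step 2: $|e_i|\le\nu$.* Let $f$ be the least common denominator of the minors of $N$. The coefficients in $y$ of the entries of $\operatorname{adj}(I-ya)b$ are signed sums of such minors. By (D2), the coefficients of $f\operatorname{adj}(I-ya)b$ are therefore polynomial of degree at most $\nu$. Their columns span $\mathcal R$.

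For each $i$, one of these columns has a nonzero $i$th coordinate in the basis $X_1$ of $\mathcal R/\mathcal N$. This coordinate is a polynomial. It also equals $t^{e_i}$ times the $i$th coordinate in the basis $X_2$, which grows at most like $t^\nu$ at infinity. Thus $e_i\ge-\nu$.

Dually, the rows of the coefficients of $f\,c\operatorname{adj}(I-ya)$ are polynomial of degree at most $\nu$, and their common kernel in $\mathcal R$ is $\mathcal N$. For one such row $w$, the polynomial $wX_1\mathbf e_i$ is nonzero. Since $t^{e_i}wX_1\mathbf e_i=wX_2\mathbf e_i$ grows at most like $t^\nu$, we get $e_i\le\nu$.

*Step 3: removing the exponents.* Suppose that some $e_i$ is positive. Partition the states into a first block with exponents $e_+>0$ and a second with exponents $e_-\le0$. From now on, $a,b$ denote the blocks of $N_1$. Choose $t_0\in\mathbb F$, not a pole of $N_1$, such that $(a(t_0),b(t_0))$ is reachable.

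By pole placement, some matrix $a(t_0)+b(t_0)F_0$ has distinct eigenvalues in $\mathbb F$. A subset of its eigenvectors spans a complement of the first block. Write this invariant complement as the range of $\left[\begin{smallmatrix}J\\I\end{smallmatrix}\right]$, and put

$$
Q=\begin{bmatrix}I&J\\0&I\end{bmatrix},\qquad S=Q\operatorname{diag}\big((t-t_0)I,\,I\big).
$$

By invariance, the blocks of $N_1[Q]$ satisfy $\operatorname{range}a_{12}(t_0)\subseteq\operatorname{range}b_1(t_0)$. The only new finite pole of $N_1[S]$ is at $t_0$. It is simple, and the nonzero part of its residue is $[a_{12}(t_0),b_1(t_0)]$, of rank at most $m$. With $e'=(e_+-1,e_-)$, the matrix

$$
t^{-e}St^{e'}=\begin{bmatrix}(1-t_0/t)I&t^{-e_+}Jt^{e_-}\\0&I\end{bmatrix}
$$

is biproper. So (3.4) holds for $N_1[S]$ and $e'$.

After at most $\nu$ such steps, no exponent is positive. Transposition replaces $e$ by $-e$ and $m$ by $p$, so at most $\nu$ further steps remove the negative exponents. The final minimal model is proper and has at most $\nu+m\nu+p\nu$ poles. ∎

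**Lemma 3.7.** *If the structure is free, there is an admissible matrix of degree at most $9(m+p+1)\mu$.*

*Proof.* Equation (3.3) gives $v=(I-ya)^{-1}(ybu'+\Omega u'')$ and $x=(v-\Omega u'')/y$. Consequently, a matrix with blocks $a,b,c,d$ is admissible if and only if

$$
\left[\begin{array}{c|cc}a&b&\Omega\\\hline c&d&0\\ \Theta&0&0\end{array}\right] \tag{3.5}
$$

is a model of

$$
G^{\mathrm e}=\operatorname{diag}(I,yI)\,G\operatorname{diag}(I,yI)+\operatorname{diag}(0,y\Theta\Omega).
$$

Now $G$ has the model $\left[\begin{smallmatrix}I\\ \hat C\end{smallmatrix}\right](\hat A_1+t\hat A_2)^{-1}[-\hat A_3,\hat B]$ of degree at most $\mu$. Series and parallel connections with constant models only multiply by, add, or border with constant matrices. Hence $G^{\mathrm e}$ also has a model of degree at most $\mu$.

Lemma 3.6 gives a minimal model of $G^{\mathrm e}$ of degree at most $(m+p+1)\mu$. Comparing the coefficients of $y^0$ and $y^1$ shows that it has the form (3.5), with rational matrices $\Omega_1,\Theta_1$ in place of $\Omega,\Theta$, and that $\Theta_1\Omega_1=\Theta\Omega$.

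Let $\mathcal N\subseteq\mathcal R\subseteq\mathbb K^q$ be the Kalman subspaces, as in Lemma 3.6, of the model (3.5) built from $M$. Its quotient on $\mathcal R/\mathcal N$ is similar to our minimal model. Since $\Omega$ is injective and $\Theta$ is surjective,

$$
\dim\ker\Omega_1\le\dim\mathcal N,\qquad \operatorname{codim}\operatorname{range}\Theta_1\le q-\dim\mathcal R .
$$

Append $\dim\mathcal N$ states, with constant new rows that make $\Omega_1$ injective. Append $q-\dim\mathcal R$ further states, with constant new columns that make $\Theta_1$ surjective. Let all other new entries be zero. The model now has $q$ states, while its transfer function, its degree, and $\Theta_1\Omega_1$ are unchanged.

It remains to transform $\Omega_1,\Theta_1$ into $\Omega,\Theta$. For a generic constant $m''\times q$ matrix $P$, both $P\Omega$ and $P\Omega_1$ are nonsingular. Normalize it so that $P\Omega=I$. Then $S_1=I+(\Omega_1-\Omega)P$ has determinant $\det P\Omega_1\neq0$ and satisfies $S_1\Omega=\Omega_1$. Changing coordinates by $S_1$ gives the pair $\Omega$, $\Theta_2=\Theta_1S_1$, with $\Theta_2\Omega=\Theta\Omega$.

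Similarly, choose a constant $R$ with $\Theta R=I$ and $\Theta_2R$ nonsingular. Then $S_2=I+R(\Theta_2-\Theta)$ is nonsingular, $\Theta S_2=\Theta_2$, and $S_2\Omega=\Omega$. Changing coordinates by $S_2^{-1}$ gives the form (3.5). By (D1), each of the two changes at most triples the degree. ∎

**Lemma 3.8.** *If the structure is not free and (3.1) holds, there is an admissible matrix of degree $O(\mu)$.*

*Proof.* We exhibit a linear family whose generic members yield admissible matrices, and then select a member of low degree. By the choice of $U$, assume that $\Omega=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$. Put $\Pi=[I_{q-m''},0]$, and let $Y$ be an indeterminate.

*Step 1: the family.* The pencil $\Pi([I,0]-Y[a,b])$ has size $(q-m'')\times(q+m')$ and full row rank. By the Kronecker form [9, Chapter XII], its kernel has a basis

$$
g_j(Y)=\sum_{i=0}^{\nu_j}g_{ji}Y^i,\qquad j=1,\dots,m,
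$$

in which all the vectors $g_{ji}$ are linearly independent over $\mathbb K$. Complete them to the columns of a nonsingular matrix $\mathcal I_0$, and set $\mathcal O_0=M\mathcal I_0$.

Consider any pair $(\mathcal I,\mathcal O)$ over $\mathbb K$ of the same sizes. Combine the columns of each matrix into $m$ polynomial vectors by the same pattern. Denote the resulting $m$-column matrices by $\left[\begin{smallmatrix}v\\u'\end{smallmatrix}\right](Y)$ and $\left[\begin{smallmatrix}x\\o'\end{smallmatrix}\right](Y)$. Let $u''$ be the last $m''$ rows of $v-Yx$, and let $o''=\Theta x$. We impose the $\mathbb K$-linear conditions

$$
\Pi\big(v(Y)-Yx(Y)\big)=0, \tag{3.6}
$$

$$
o(y)=G\,u(y), \tag{3.7}
$$

and the polynomial inequation

$$
\det\mathcal I\cdot\det\Big(\mathcal I-y\begin{bmatrix}I_q&0\\0&0\end{bmatrix}\mathcal O\Big)\cdot\det u(y)\ne0. \tag{3.8}
$$

If these hold, then $\tilde M=\mathcal O\mathcal I^{-1}$ is admissible. Indeed, the second factor in (3.8) is $\det(I-y\tilde a)\det\mathcal I$. Moreover, at $Y=y$ we have $m$ solutions of (3.3) for $\tilde M$, with independent inputs and with $o=Gu$.

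The pair $(\mathcal I_0,\mathcal O_0)$ satisfies (3.6) and (3.7), and its first two factors in (3.8) are nonzero. If $u(y)\lambda=0$, then $v(y)\lambda=0$, because $I-ya$ is nonsingular. Thus $\sum_j\lambda_jg_j(y)=0$. The $g_{ji}$ remain independent over $\mathbb K(y)$, so $\lambda=0$. Hence this pair also satisfies (3.8).

*Step 2: the equations.* Each scalar equation in (3.6) sets an entry to zero or equates two entries, and no entry occurs in two equations. We eliminate these equations first.

Let $d_*$ be the least degree of a homogeneous relation among the $\kappa_i$. It does not depend on the basis of their span. This relation is irreducible, so it gives the minimal polynomial of $y$ over $\mathbb K$, of degree $k\le d_*$. In the basis $1,y,\dots,y^{k-1}$, multiplication by $y$ is a companion matrix $S(t)$ whose numerators and common denominator have degree at most $d_*$. Multiplication by $G$ is represented by

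$$
(\hat C\otimes I)\big((\hat A_1+t\hat A_2)\otimes I+\hat A_3\otimes S\big)^{-1}(\hat B\otimes I).
$$

By Cramer's rule, this matrix has numerators and a common denominator of degree $O(\mu)$. The powers $y^i$ in (3.7) have $i\le q+m=O(\mu)$. After clearing denominators, (3.7) therefore consists of at most $mpd_*$ linear equations whose coefficients are polynomials in $t$ of degree $O(\mu)$.

*Step 3: the selection.* Solve these equations for at most $mpd_*$ pivot unknowns. By Step 1, the left side of (3.8) is a nonzero polynomial in the remaining unknowns. Since $\mathbb F$ is infinite, it is nonzero for some values of these unknowns in $\mathbb F$. For such values, the pivot unknowns have degree $O(\mu)$ by Cramer's rule.

Thus $\mathcal I$ and $\mathcal O$ have $O(1)$ nonconstant entries, each of degree $O(\mu)$. By (D1), $\deg\mathcal O\mathcal I^{-1}=O(\mu)$. ∎

We can now state the main result.

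**Theorem 3.9.** *Let (1.1) have $l=3$ and constant $\mathcal B,\mathcal C$. Then it has an exact projection over $\mathbb F$ of order at most $c_*\mu$, that is,*

$$
\mu\le\pi\le c_*\mu ,
$$

*where $c_*$ depends only on $\kappa_1,\kappa_2,\kappa_3$, $m$, and $p$. If the structure is free, one may take $c_*=44(m+p)$.*

*Proof.* The case $H=0$ is trivial. Otherwise, we use the normalizations above and assume (3.1). Lemmas 3.7 and 3.8 give an admissible $\tilde M$ of degree $\nu=O(\mu)$. By (D4),

$$
\tilde M=\tilde{\mathsf C}(\tilde A_1+t\tilde A_2)^{-1}\tilde{\mathsf B}
$$

with order $\tilde r\le\nu+q+m$. Put $\theta=2\tilde r+2q+m+p$.

Suppose first that $\delta(A_1,A_2)\ge\theta$. We apply Lemma 3.4 to these two matrices, treating $U$ and $Z^T$ as additional inputs and outputs. It gives $V,W$ with

$$
W^TA_iV=\tilde A_i\ \ (i=1,2),\qquad W^T[U,B']=\tilde{\mathsf B},\qquad \begin{bmatrix}Z^T\\C'\end{bmatrix}V=\tilde{\mathsf C}.
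$$

The projected system is described by (3.3) with $\tilde M$ in place of $M$. By admissibility, it is regular and exact. Hence $\pi\le\tilde r$.

Otherwise, some nontrivial combination $A'=\alpha_1A_1+\alpha_2A_2$ has rank less than $\theta$. If $\alpha_2=0$, then $\pi\le n<\theta$. If $\alpha_2\ne0$, write $\mathcal K=\kappa_1'A_1+\kappa_2'A'+\kappa_3A_3$, where $\kappa_1'\neq0$. For $\xi=\mathcal K^{-1}B$, we obtain

$$
\kappa_1'\xi=A_1^{-1}\big(B-\kappa_2'A'\xi-\kappa_3A_3\xi\big).
$$

So the reachable subspace lies in the range of $A_1^{-1}[B,A',A_3]$, and Theorem 3.2 gives $\pi\le m+\theta+q$.

In all cases,

$$
\pi\le m+\theta+q\le2\nu+5q+4m+p\le2\nu+15\mu+9(m+p)=O(\mu).
$$

In the free case, $\nu\le9(m+p+1)\mu$. Since $m+p\ge2$, this gives $\pi\le(27(m+p)+33)\mu\le44(m+p)\mu$. ∎

Theorem 3.9 shows that, for three terms, restricting attention to projections costs only a bounded factor. By Proposition 3.3, the order in Theorem 2.1 admits no bound in terms of $\mu$.

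## 4. Model-Order Reduction Algorithm

The construction in Section 3.5 does not use the minimality of $(\hat C,\hat{\mathcal K},\hat B)$. It converts any realization of order $\hat\mu$ into an exact projection of order at most $c_*\hat\mu$.

**Algorithm 4.1.** *Input:* a three-term system with constant $B$ of full column rank and constant $C$ of full row rank, and a realization of $H\neq0$ of order $\hat\mu$ with the same structure.

1. If $\delta(A_1,A_2,A_3)\ge3\hat\mu+m+p$, project onto the given realization by Lemma 3.4 and stop.
2. Make a combination of least rank the third coefficient, normalize as in Section 3.5, and form (3.2).
3. Construct an admissible $\tilde M$ by Lemma 3.7 or 3.8, and realize it by (D4).
4. If $\delta(A_1,A_2)\ge\theta$, apply Lemma 3.4 to this realization. Otherwise, apply Theorem 3.2.

**Remark 4.1.** This is a construction in exact arithmetic. It does not compute $\mu$, and we make no claim about its conditioning or the preservation of internal stability. Theorem 3.2, in contrast, needs only the data used in [3].

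## 5. Examples

We now show that the dependencies of $c_*$ and the restriction to three terms are necessary. We repeatedly use the bordered determinant identity

$$
\det K\cdot\det(RK^{-1}S)=\det\begin{bmatrix}K&S\\-R&0\end{bmatrix}. \tag{5.1}
$$

### 5.1. The Size of the Constant

For the structure $(1,s,s^j)$ with $j\ge2$, the function $1/(s^j+1)$ has $\mu=1$. Its first-order companion realization has $A_3=0$, and so do all its projections. Hence $\pi=j$, and $c_*$ must depend on the structure.

Next, take a free structure, $m=1$, $p=2q$, and

$$
G=(y,\dots,y^q,\;ty,\dots,t^qy^q)^T .
$$

One state for the input and one for each multiplication give $\mu\le3q+1$. Consider instead the realization that computes $y,\dots,y^q$ first and then multiplies by powers of $t$. It has $\operatorname{rank}A_3\le q$.

Let $\tilde K(t,y)=\tilde A_1+t\tilde A_2+y\tilde U\tilde Z^T$ belong to an exact projection of order $r$, where $\tilde U$ has $q$ columns. Choose $y_0\in\mathbb F$ with $\tilde K(t,y_0)$ regular. By the resolvent identity, $G(t,y)-G(t,y_0)$ lies in the range of the $2q\times q$ matrix $\tilde C\tilde K(t,y_0)^{-1}\tilde U$. Comparing powers of $y$ shows that this range is spanned by the vectors $\mathbf e_j+t^j\mathbf e_{q+j}$.

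The ratio of the lower to the upper $q\times q$ minor is therefore $t^{q(q+1)/2}$. By (5.1), it is a quotient of polynomials of degree at most $r$. Thus

$$
\pi\ge q(q+1)/2\ge p\mu/12 .
$$

By transposition and by adding zero inputs or outputs, the best constant for a free structure is of exact order $m+p$.

### 5.2. A System with Two Delays

Consider the structure $(s,1,e^{-s},e^{-4s})$, and put

$$
w=\tfrac12e^{-s},\qquad \chi=w^4-4w+3,\qquad \zeta=\sqrt2\,\frac{w+2}{w-1},\qquad \eta=\frac{108}{\chi}.
$$

After a change of basis, $\mathcal K=sA_1+A_2+wA_3+\chi A_4$. The function $\zeta$ is transcendental over $\mathbb C(s)$. From $\chi=(w-1)^2(w^2+2w+3)$, we obtain

$$
\Gamma(\zeta,\eta)=0,\qquad\text{where }\ \Gamma(X,Y)=(X^2+1)Y-(X-\sqrt2)^4 .
$$

For a real cubic $P_N(s)$ chosen below, define

$$
Q(X)=(X^2+1)^2+P_N(s)X,\qquad
H_N=\frac1{(s+1)^4}\begin{bmatrix}\zeta^2&0\\ \eta\,Q(\zeta)&\zeta^2\end{bmatrix}.
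$$

For $\operatorname{Re}s\ge0$ we have $|w|\le\frac12$. So $H_N$ is analytic and bounded there, and it is strictly proper.

Realizations of $H_N$ with few delayed channels will correspond to factorizations

$$
(X^2+1+a+\omega X)(X^2+1+b-\omega X)=Q(X)+\lambda(X^2+1) \tag{5.2}
$$

with $a,b,\omega,\lambda$ rational in $s$. Expanding shows that (5.2) is equivalent to $\lambda=a+b-\omega^2$ together with

$$
ab+\omega^2=0,\qquad \omega(b-a)=P_N. \tag{5.3}
$$

We choose $P_N$ so that (5.3) is solvable, but only in high degree. Expressing maps between elliptic curves by such equations is a device used by Denef [6]. The facts on elliptic functions are in [17, Chapter VI].

Let $\Lambda$ be the lattice whose Weierstrass function satisfies $\wp'^2=4(\wp^3+\wp)$. Then $\bar\Lambda=\Lambda=i\Lambda$, so $\Lambda$ is a square lattice, say of side $\ell$. Fix a positive real $\varpi\in\Lambda$, and set

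$$
\Lambda_N=\varpi(\mathbb Z+iN\mathbb Z)\subseteq\Lambda .
$$

Its Weierstrass function satisfies $\wp_N'^2=4P_N(\wp_N)$ for a real cubic $P_N$ with simple roots.

**Lemma 5.1.** *The equations (5.3) have a solution in $\mathbb R(s)$ of degree $O(N)$. Every solution in $\mathbb C(s)$ has $a\ne0$ and $\deg(\omega/a)\ge N$.*

*Proof.* Every solution has $\omega,a\ne0$. With $x=-\omega/a$, the equations become $b=\omega x$ and

$$
x^3+x=P_N\,(x/\omega)^2. \tag{5.4}
$$

The function $\wp$ is even and $\Lambda_N$-periodic. Hence $\wp=x(\wp_N)$ for a rational function $x$ of degree $[\Lambda:\Lambda_N]=N\varpi^2/\ell^2$. It is real because $\wp$ and $\wp_N$ are real on the real axis. Differentiation gives (5.4) with $\omega=x/x'$.

Conversely, let (5.4) hold. Since $P_N$ is not a square, $x$ is nonconstant. Then $(s,\sigma)\mapsto(x,\sigma x/\omega)$ maps the curve $\sigma^2=P_N(s)$ to the curve $\sigma^2=s^3+s$, with degree $\deg x$. As a map $\mathbb C/\Lambda_N\to\mathbb C/\Lambda$, it is a translate of multiplication by some $\alpha\neq0$ with $\alpha\Lambda_N\subseteq\Lambda$. Its degree is $N|\alpha\varpi|^2/\ell^2$. This is at least $N$, because $0\ne\alpha\varpi\in\Lambda$. ∎

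**Theorem 5.2.** *For every $N\ge1$, there is a real system of order $O(N)$ with structure $(s,1,e^{-s},e^{-4s})$, constant $\mathcal B,\mathcal C$, and transfer function $H_N$, such that $\mu\le16$ and every exact projection, real or complex, has order greater than $N$.*

*Proof.* *Step 1: a small realization.* If $f$ is a constant combination of states, then $x=\zeta f$ and $x=\eta f$ each cost one state, through the equations

$$
(w-1)x=\sqrt2(w+2)f\qquad\text{and}\qquad\chi x=108f .
$$

Eight states give $(s+1)^{-j}u_i$ for $1\le j\le4$ and $i=1,2$. With $\tilde u_i=(s+1)^{-4}u_i$, the signal $P_N\tilde u_1$ is a combination of them. Seven more states give $\zeta\tilde u_1,\dots,\zeta^4\tilde u_1$, $\zeta P_N\tilde u_1$, $\zeta\tilde u_2$, and $\zeta^2\tilde u_2$. One multiplication by $\eta$ completes a realization of order 16.

*Step 2: the system.* Take the real solution from Lemma 5.1, and let $F_1,F_2$ be the factors in (5.2). Then

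$$
\eta Q(\zeta)=F_2(\zeta)\,\eta\,F_1(\zeta)-\lambda(\zeta-\sqrt2)^4 .
$$

Compute $x_1=\zeta\tilde u_1$, $x_2=\zeta x_1$, and $x_3=\eta F_1(\zeta)\tilde u_1$. Here $F_1(\zeta)\tilde u_1$ is an $\mathbb R(s)$-combination of $\tilde u_1,x_1,x_2$. The first output is $x_2$. The second is

$$
\zeta^2\tilde u_2+F_2(\zeta)x_3-\lambda(\zeta-\sqrt2)^4\tilde u_1=f_0+\zeta(f_1+\zeta f_2),
$$

where $f_0,f_1,f_2$ are $\mathbb R(s)$-combinations of $\tilde u_1,\tilde u_2,x_1,x_2,x_3$.

This uses four multiplications by $\zeta$, one by $\eta$, and a fixed number of multiplications by rational functions of $s$ of degree $O(N)$. Realize the latter by (D4). The resulting system is block triangular with regular diagonal blocks, has order $O(N)$, and satisfies

$$
\operatorname{rank}A_3\le4,\qquad\operatorname{rank}A_4\le1 .
$$

*Step 3: rigidity.* Consider an exact projection of order $r$. It inherits these rank bounds, so we may write $\tilde A_4=gh^T$ with constant vectors $g,h$. Work over $\mathbb C(s)$ with independent indeterminates $X,Y$, and set

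$$
K=s\tilde A_1+\tilde A_2+\frac{X+2\sqrt2}{X-\sqrt2}\tilde A_3+\frac{108}{Y}gh^T,
$$

$$
\Phi=(s+1)^4\tilde CK^{-1}\tilde B,\qquad\Delta=(X-\sqrt2)^4\,Y\det K .
$$

At $(X,Y)=(\zeta,\eta)$, the matrix $K$ is the projected operator. There, $\Delta\neq0$ and $\Phi=(s+1)^4H_N$.

Let $\mathcal P$ be the space of polynomials over $\mathbb C(s)$ of degree at most 4 in $X$ and at most 1 in $Y$. By (5.1) and the rank bounds,

$$
\Delta\in\mathcal P,\qquad \Delta\det(RK^{-1}S)\in\mathcal P \tag{5.5}
$$

for all $R,S$ over $\mathbb C(s)$ of matching sizes. If $h^T$ is a row of $R$ or $g$ is a column of $S$, the bordered determinant does not depend on $Y$. The second polynomial in (5.5) is then $Y$ times a polynomial in $X$.

At $(\zeta,\eta)$, an element of $\mathcal P$ takes the value $f(\zeta)/(\zeta^2+1)$ with $\deg f\le8$. The elements that vanish there are exactly the $\mathbb C(s)$-multiples of $\Gamma$. The quotient of the values of $\Delta\Phi_{21}$ and $\Delta$ is

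$$
\frac{(\zeta-\sqrt2)^4Q(\zeta)}{\zeta^2+1}.
$$

This fraction is reduced, since $Q(\pm i)=\pm iP_N\ne0$, and its numerator has degree 8. Hence $\Delta(\zeta,\eta)\in\mathbb C(s)$. Rescale $\Delta$ so that this value is 1. For some $\xi_0,\dots,\xi_4,\lambda\in\mathbb C(s)$, we then have

$$
\Delta=1+\xi_0\Gamma,\qquad
\Delta\Phi=\begin{bmatrix}X^2+\xi_1\Gamma&\xi_3\Gamma\\YQ+\lambda\Gamma&X^2+\xi_2\Gamma\end{bmatrix},\qquad
\Delta\det\Phi=X^4+\xi_4\Gamma .
$$

Insert these into $\Delta\cdot\Delta\det\Phi=\det(\Delta\Phi)$, cancel $X^4$, and divide by $\Gamma$. This gives

$$
\xi_4-(\xi_1+\xi_2)X^2+\xi_0X^4+\xi_3YQ+(\xi_0\xi_4-\xi_1\xi_2+\xi_3\lambda)\Gamma=0 .
$$

The polynomials $1,X^2,X^4,YQ,\Gamma$ are linearly independent. So $\xi_0=\xi_3=\xi_4=0$ and $\xi_1+\xi_2=\xi_1\xi_2=0$. Therefore

$$
\Delta=1,\qquad\Phi=\begin{bmatrix}X^2&0\\YQ+\lambda\Gamma&X^2\end{bmatrix}.
$$

*Step 4: the factorization.* By the observation after (5.5), we can write

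$$
h^TK^{-1}\tilde B=Y[\phi_1,\phi_2],\qquad (s+1)^4\tilde CK^{-1}g=Y[\psi_1,\psi_2]^T
$$

with polynomials $\phi_j,\psi_i$ in $X$. Differentiation gives $\partial_Y\Phi_{ij}=108\,\psi_i\phi_j$. Thus

$$
108\,\psi_2\phi_1=Q+\lambda(X^2+1),\qquad\psi_1=\phi_2=0 .
$$

Apply (5.5) to the minors $Y(\phi_1\Phi_{22}-\phi_2\Phi_{21})$ and $Y(\Phi_{11}\psi_2-\Phi_{21}\psi_1)$. It shows that $X^2\phi_1$ and $X^2\psi_2$ have degree at most 4 in $X$. Hence $\phi_1$ and $\psi_2$ are quadratic. Their product has no cubic term, so after making them monic we obtain a factorization (5.2), with first factor proportional to $\phi_1$.

Finally, up to a factor in $\mathbb C(s)$, the polynomial $\phi_1$ equals

$$
(X-\sqrt2)^4\,h^T\operatorname{adj}(K)\,\tilde B\mathbf e_1 ,
$$

whose coefficients are polynomials in $s$ of degree at most $r-1$. The function $\omega/a$ is the coefficient of $X$ divided by the difference of the coefficients of $X^0$ and $X^2$. So $\deg(\omega/a)\le r-1$, and Lemma 5.1 gives $r>N$. ∎

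## 6. Conclusions

We have compared exact Petrov–Galerkin projections with minimal structured realizations. The rank condition of [3] can be removed, but reachability and observability do not imply minimality once there are three terms. For constant input and output matrices, projections attain the minimal order for at most two terms. For three terms they attain it up to a factor that depends only on the structure, $m$, and $p$. For four terms they can miss it by an unbounded amount.

It remains open to find the best constant for second-order systems, to decide which structures with four or more terms admit a bound, and to turn Algorithm 4.1 into a numerically reliable method.
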